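# Monte Carlo integration with fixed relative precision under limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean $\theta>0$ of samples in $[0,1]$ is to be computed with relative mean square error at most $\varepsilon^2$, and no positive lower bound on $\theta$ is given. With independent samples, an optimal adaptively stopped algorithm uses about $1/(\theta\varepsilon^2)$ of them. We ask how much independence this guarantee requires. Although the mean square error of an ordinary average involves only pairs of samples, we show that under pairwise independence no algorithm exists, whatever its cost. If the guarantee is to hold for all 3-wise independent samples, the optimal expected cost on independent ones is asymptotic to $\ln\varepsilon^{-1}/(4\theta\varepsilon^2)$. The constant comes from Hardy's inequality. Under 4-wise independence the optimal cost is again asymptotic to $1/(\theta\varepsilon^2)$.

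We also find the order of the complexity for every relative $L^p$ error and every degree $k$ of independence. The problem is solvable exactly when $k>p$. It has the same order as for independent samples exactly when $k\ge 3p/2$, with the single exception $(p,k)=(2,3)$.

*Keywords:* Relative error; Worst case complexity; $k$-wise independence; Sequential methods; Hardy's inequality.

## 0. Introduction

Let $\theta=\int f\,d\pi>0$, where $0\le f\le1$, and suppose that we can generate, one after another, samples $X_n=f(Y_n)$ with mean $\theta$. If even the order of magnitude of $\theta$ is unknown, a natural requirement on an estimator $\hat\theta$ is

$$\mathbb E|\hat\theta-\theta|^p\le\varepsilon^p\theta^p. \tag{0.1}$$

The number $N$ of samples must then be chosen adaptively. Dagum et al. [8] analysed the rule which stops when the sum of the samples reaches a level $r$. Gajek, Niemiro and Pokarowski [9] proved that this rule is asymptotically worst case optimal, both for confidence statements and for (0.1) with $p=2$, where it gives $\theta\mathbb EN\sim\varepsilon^{-2}$. They also replaced independence by a martingale condition. Later work has sharpened the confidence guarantees for independent samples; see e.g. [12,13].

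There is another classical way of relaxing independence. The variance of an average is unchanged if the samples are only *pairwise* independent. This allows one to integrate with very few random numbers [2,7,11]; see [17] for a recent use of limited independence in this area. If the order of $\theta$ were known, pairwise independence would likewise give (0.1) with $p=2$.

The aim of this paper is to find out how much independence is needed when the sample size is chosen adaptively. Let $\mathrm{comp}_{p,k}(\varepsilon)$ be the least normalized cost $\theta\mathbb EN$, in the worst case over independent inputs, of an algorithm which satisfies (0.1) for all $k$-wise independent inputs. Theorem 3.2 shows that for $p=k=2$ and $\varepsilon<1$ *there is no such algorithm*. Our main result, Corollary 4.4, is that

$$\mathrm{comp}_{2,3}(\varepsilon)\sim\frac{\ln\varepsilon^{-1}}{4\varepsilon^2},\qquad \mathrm{comp}_{2,k}(\varepsilon)\sim\frac1{\varepsilon^2}\quad(k\ge4) \tag{0.2}$$

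for $\varepsilon\to0$. For general $p\ge1$, Corollary 3.3 and (0.2) give the following orders.

| Degree of independence | Order of $\mathrm{comp}_{p,k}(\varepsilon)$ |
|---|---|
| $k\le p$ | no algorithm exists |
| $p<k<3p/2$ | $\varepsilon^{-p/(k-p)}$ |
| $p=2,\ k=3$ | $\varepsilon^{-2}\ln\varepsilon^{-1}$ |
| $k\ge3p/2$, all other cases | $\varepsilon^{-2}$ |

The lower bounds hold for arbitrary randomized algorithms. The stopping rule of [8,9] attains the optimal order whenever the problem is solvable. To attain the constant $1/4$ we use a new rule.

The mechanism is as follows. With small probability, a $k$-wise independent sequence with mean $\theta$ can begin exactly like a Bernoulli scheme with a much larger mean $M\theta$. Any algorithm then stops early, with a relative error of about $M$. For $k=3$ and an algorithm of cost $r$, each of about $\ln r$ scales of $M$ can contribute an amount of order $1/r$ to the mean square error. Hardy's inequality [10] determines how far these scales can be used simultaneously.

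The closest earlier results we know of belong to the theory of hashing. Bar-Yossef et al. [3] showed that pairwise independence gives fixed relative precision with constant probability for an analogous estimator of the size of a set. Thorup [18] obtained the optimal expected relative error of bottom-$k$ sampling under pairwise independence. Thus inequality (2.1) below, and the upper bound for $p=1$, are versions of known facts. Pătraşcu and Thorup [15] and Knudsen and Stöckel [14] found logarithmic losses, caused by bad events on many scales, in linear probing and min-wise hashing; see [6] for recent progress. Those lower bounds concern specified procedures, and the logarithmic losses are determined up to constant factors. Here we bound all sequential algorithms and identify the constant. The general duality between $k$-wise independent laws and polynomial majorants, which underlies our proofs, is discussed in [4].

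Section 1 fixes the model. Section 2 provides the probability inequalities behind the upper bounds. Section 3 treats the $L^p$ error and Section 4 proves (0.2). Section 5 contains a comment on the cost, two explicit generators and an open problem. Moment bounds and two constructions of $k$-wise independent laws are in the Appendix.

## 1. Preliminaries and definitions

Throughout, $p\ge1$ is real, $k\ge2$ is an integer and $m=\lfloor k/2\rfloor$.

**Assumption 1.1.** For some $\theta>0$ we have $0\le X_n\le1$ and $\mathbb EX_n=\theta$ for $n=1,2,\dots$. Any $k$ of the variables $X_n$ are independent.

The class of such sequences is denoted by $\mathfrak I_k$, and its subclass of independent sequences by $\mathfrak I_\infty$. The symbols $\mathbb P_t$ and $\mathbb E_t$ refer to the Bernoulli scheme with probability of success $t$. We write

$$S_n=\sum_{i=1}^nX_i,\qquad \bar X_n=S_n/n,\qquad \Delta_n=S_n-n\theta.$$

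**Definition 1.2.** Let $U$ be a random seed, independent of the input. An *algorithm* is a pair $(N,\hat\theta)$ such that $\{N\le n\}\in\sigma(U,X_1,\dots,X_n)$ and $\hat\theta=\hat\theta_N(U,X_1,\dots,X_N)$. It is an *$(\varepsilon,L^p)$-approximation* on a class of inputs if, for each input in the class, $N<\infty$ a.s. and (0.1) holds.

**Definition 1.3.** Put

$$\mathrm{cost}(N)=\sup_{\mathfrak I_\infty}\theta\,\mathbb EN,\qquad \mathrm{cost}_0(N)=\limsup_{t\to0}t\,\mathbb E_tN.$$

The *complexity* $\mathrm{comp}_{p,k}(\varepsilon)$ is the infimum of $\mathrm{cost}(N)$ over all $(\varepsilon,L^p)$-approximations on $\mathfrak I_k$.

All our lower bounds hold for the smaller quantity $\mathrm{cost}_0$, and all our upper bounds hold for the supremum over the larger class $\mathfrak I_4$. The supremum over $\mathfrak I_3$ would be of no use, because it is always infinite (Proposition 5.1).

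Theorems 3.2 and 4.5 of [9] give the following two implications for $\varepsilon\le1/2$, with an absolute constant $c>0$:

$$\mathbb P_t(|\hat\theta-t|\le\varepsilon t)\ge\tfrac34\ \text{ for all }t\quad\Longrightarrow\quad \mathrm{cost}_0(N)\ge c\,\varepsilon^{-2}, \tag{1.1}$$

$$\mathbb E_t(\hat\theta-t)^2\le\varepsilon^2t^2\ \text{ for all }t\quad\Longrightarrow\quad \mathrm{cost}_0(N)\ge\varepsilon^{-2}-1. \tag{1.2}$$

They apply to randomized algorithms too, since the proofs rest on likelihood ratios, which an independent seed does not change. From [8,9] we also take the algorithm

$$N_r=\min\{n:S_n\ge r\},\qquad \tilde\theta_{(r)}=r/N_r. \tag{1.3}$$

Our own lower bounds use the following notion.

**Definition 1.4.** A nonnegative measure $\sigma$ on $\{0,1\}^n$ can be *planted in $\mathfrak I_k$ at $\theta$* if some 0–1 sequence in $\mathfrak I_k$ with mean $\theta$ has $\mathrm{Law}(X_1,\dots,X_n)\ge\sigma$.

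For that sequence, the expectation of any nonnegative function of $U,X_1,\dots,X_n$ is at least its integral with respect to $\mathrm{Law}(U)\otimes\sigma$. It is always enough to construct the first $n$ terms, because they can be followed by an independent Bernoulli scheme.

Positive constants $C,c$, and those implied by $O(\cdot)$, may depend on $k$, $p$ and the auxiliary parameters $\eta,a,h$ introduced below. They depend on nothing else.

## 2. Sequential probability inequalities

The upper tail of $\tilde\theta_{(r)}$ has three different regimes.

**Theorem 2.1.** *Let Assumption 1.1 hold, let $r\ge4k$ and put $\rho=\tilde\theta_{(r)}/\theta$. Then $N_r<\infty$ a.s. and*

$$\mathbb P(|\rho-1|>u)\le C(ru^2)^{-m}\qquad(0<u\le1), \tag{2.1}$$

$$\mathbb P(\rho\ge M)\le Cr^{-m}M^{m-k}\qquad(2\le M\le r), \tag{2.2}$$

$$\mathbb P(\rho\ge M)\le CM^{-k}\qquad(M\ge r). \tag{2.3}$$

*On $\mathfrak I_4$ we also have*

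$$\theta\,\mathbb EN_r\le r+C\sqrt r. \tag{2.4}$$

**Proof.** We have $\{\rho\ge M\}=\{S_n\ge r\}$ for $n=\lfloor r/(M\theta)\rfloor$, and $n\theta\le r/M$.

If $M=1+u$, this event implies $\Delta_n\ge ru/2$, so (A.1) bounds the upper tail in (2.1). If $2\le M\le r$, it implies $\Delta_n\ge r/2$. Using (A.1) for even $k$ and (A.2) for odd $k$, we bound its probability by $C(r/M)^{k-m}r^{-k}$, which is (2.2). By (A.3), the probability is also at most $(r/M)^k(r/2)^{-k}$, which gives (2.3).

Now let $y\ge2$ and $n=\lfloor(r+y)/\theta\rfloor$. Then $n\theta\ge r+y/2$, so by (A.1)

$$\mathbb P(\theta N_r>r+y)=\mathbb P(S_n<r)\le C(r+y)^my^{-2m}. \tag{2.5}$$

Hence $N_r$ is finite. Taking $y=ru$ bounds the lower tail in (2.1); if $ru<2$, that inequality is trivial. Integrating (2.5), with $m=2$, over $y\ge\sqrt r$ gives (2.4). □

The sharp result for $k=3$ needs a bound which treats all scales together. Call an index $n$ *$\gamma$-balanced* if

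$$\max_{j\le n}|S_j-j\bar X_n|\le\gamma S_n. \tag{2.6}$$

This condition does not involve $\theta$. Given $0<\eta\le1/4$, choose an integer $K\ge 2$ and a number $\gamma$ such that

$$\ln(K\eta^2)-1\ge(1-\eta)\ln K,\qquad\gamma=\eta^3/K. \tag{2.7}$$

**Theorem 2.2.** *Let $\mathcal A$ be the random set of $\gamma$-balanced indices $n$ such that $S_n\ge\eta r$ and $1<n\theta\le\gamma r$. Put $W=\max_{n\in\mathcal A}S_n\bar X_n^2$, with $\max\emptyset=0$. For every input in $\mathfrak I_3$ and every $r\ge C$,*

$$\mathbb EW\le\theta^2\,\frac{1+\ln(Kr)}{4(1-2\eta)^4}.$$

**Proof.** We majorize $W$ by a cubic polynomial built from the weights $j^{-1/2}$, which are nearly extremal in Hardy's inequality. For $l\ge1$ let

$$H_l=\bar X_l\Big(\sum_{l<j\le Kl}\frac{X_j-\theta}{\sqrt j}\Big)^2\ge0.$$

Since $\operatorname{Var}X_j\le\theta$, 3-wise independence gives

$$\mathbb EH_l=\theta\sum_{l<j\le Kl}\frac{\operatorname{Var}X_j}{j}\le\theta^2\ln K. \tag{2.8}$$

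Take $n\in\mathcal A$ and put $x=\bar X_n$. Then $\theta\le\gamma x/\eta$. Also $n\ge\eta r\ge\max(K,\eta^{-2})$ if $r$ is large.

Consider $l$ with $n/K\le l\le\eta^2n$. By (2.6), $\bar X_l\ge(1-\gamma K)x\ge(1-\eta)x$. Summation by parts and (2.6) give

$$\Big|\sum_{l<j\le n}\frac{X_j-x}{\sqrt j}\Big|\le\frac{2\gamma nx}{\sqrt l}\le2\gamma x\sqrt{Kn}.$$

Dropping the nonnegative terms $X_j$ with $j>n$, we obtain

$$\begin{aligned}
\sum_{l<j\le Kl}\frac{X_j-\theta}{\sqrt j}
&\ge x\big(2\sqrt n-2\sqrt l-1\big)-2\gamma x\sqrt{Kn}-2\theta\sqrt{Kn}\\
&\ge2x\sqrt n\Big[1-\eta-\frac1{2\sqrt n}-\gamma\sqrt K\Big(1+\frac1\eta\Big)\Big]\ge2(1-2\eta)x\sqrt n.
\end{aligned}$$

Therefore $H_l\ge4(1-2\eta)^3S_n\bar X_n^2$. The sum of $1/l$ over these $l$ is at least $\ln(K\eta^2)-1\ge(1-\eta)\ln K$. All of them lie in the nonrandom interval $[1/(K\theta),\,r/\theta]$. Consequently,

$$4(1-2\eta)^4\,W\ln K\le\sum_{1/(K\theta)\le l\le r/\theta}\frac{H_l}{l}.$$

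By (2.8), the right hand side has expectation at most $\theta^2(1+\ln(Kr))\ln K$. □

## 3. The relative $L^p$ error

### 3.1. The upper bound

**Theorem 3.1.** *Let Assumption 1.1 hold with $k>p$, and let $r\ge4k$. If $(p,k)\ne(2,3)$, then*

$$\mathbb E\Big|\frac{\tilde\theta_{(r)}-\theta}{\theta}\Big|^p\le C\big(r^{-p/2}+r^{p-k}\big).$$

*For $(p,k)=(2,3)$ the left hand side is at most $Cr^{-1}\ln r$.*

**Proof.** By Theorem 2.1, the left hand side is at most $C(J_1+J_2+J_3)$, where

$$J_1=\int_0^1u^{p-1}\min\{1,(ru^2)^{-m}\}\,du,\quad J_2=r^{-m}\int_2^rM^{p-1+m-k}\,dM,\quad J_3=\int_r^\infty M^{p-1-k}\,dM.$$

For $(p,k)=(2,3)$ all three are $O(r^{-1}\ln r)$. Exclude this case from now on. Clearly $J_3=O(r^{p-k})$.

If $p<2m$, then $J_1=O(r^{-p/2})$. Otherwise $k=2m+1$ and $p-k\ge-1$. In that case $J_1=O(r^{-m})$ for $p>2m$. For $p=2m$ we have $m\ge2$ and $J_1=O(r^{-m}\ln r)$. Both bounds are $O(r^{p-k})$.

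If $p>k-m$, then $J_2=O(r^{p-k})$. Otherwise $J_2=O(r^{-m}\ln r)$. This is $O(r^{-p/2})$, because $p\le k-m\le2m$, with equality throughout only in the excluded case. □

### 3.2. The lower bound

**Theorem 3.2.** (a) *If $k\le p$ and $\varepsilon<1$, there is no $(\varepsilon,L^p)$-approximation on $\mathfrak I_k$.*

(b) *If $k>p$ and $\varepsilon$ is sufficiently small, every $(\varepsilon,L^p)$-approximation on $\mathfrak I_k$ satisfies*

$$\mathrm{cost}_0(N)\ge c\big(\varepsilon^{-2}+\varepsilon^{-p/(k-p)}\big).$$

Part (a) says that for $k\le p$ nothing is better in the worst case than the trivial answer $\hat\theta=0$. Part (b), together with Theorem 3.1 and (2.4), has the following consequence.

**Corollary 3.3.** *If $k>p$ and $(p,k)\ne(2,3)$, then for $\varepsilon\to0$,*

$$\mathrm{comp}_{p,k}(\varepsilon)\asymp\varepsilon^{-\max\{2,\;p/(k-p)\}}.$$

*This order is attained by algorithm (1.3).*

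**Proof of Theorem 3.2.** (a) Suppose that such an algorithm exists. By Jensen's inequality we may assume that $p=k$. Put $b=(1-\varepsilon)/2$. Markov's inequality gives, for every $t$,

$$\mathbb P_t(\hat\theta\ge bt)\ge1-\varepsilon/(1-b)\ge b.$$

Fix an integer $L$ and put $n_0=0$. For $j=1,\dots,L$ choose first $t_j\in(0,1)$ with $t_jn_{j-1}\le b/4$, and then $n_j>n_{j-1}$ with $\mathbb P_{t_j}(N>n_j)\le b/4$. Let $Q_j$ be the law on $\{0,1\}^{n_L}$ under which the coordinates in the window $(n_{j-1},n_j]$ form a Bernoulli scheme with parameter $t_j$, and all other coordinates are zero. On the first $n_j$ coordinates, $Q_j$ is within total variation distance $b/4$ of $\mathbb P_{t_j}$. Hence

$$Q_j(N\le n_j,\ \hat\theta\ge bt_j)\ge b/2.$$

Consider the measure

$$\sigma=\frac12\sum_{j=1}^L\Big(\frac\theta{t_j}\Big)^kQ_j,$$

and write $x_I=\prod_{i\in I}x_i$. If $|I|=k$, then $\int x_I\,d\sigma\le\theta^k/2$, because $I$ is contained in at most one window. If $|I|<k$, then $\int x_I\,d\sigma\le\theta^{|I|}/2$ for small $\theta$, because the total mass of $\sigma$ is a fixed multiple of $\theta^k$. By Lemma A.2, $\sigma$ can be planted at every sufficiently small $\theta$. If also $\theta\le b\min_jt_j/2$, the resulting input satisfies

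$$\mathbb E|\hat\theta-\theta|^k\ge\frac12\sum_{j=1}^L\Big(\frac\theta{t_j}\Big)^k\,\frac b2\,\Big(\frac{bt_j}2\Big)^k=\frac L2\Big(\frac b2\Big)^{k+1}\theta^k.$$

For large $L$ this contradicts (0.1).

(b) By Markov's inequality, $\mathbb P_t(|\hat\theta-t|\le4\varepsilon t)\ge3/4$. Thus (1.1) gives $\mathrm{cost}_0(N)\ge c\varepsilon^{-2}\ge1$.

Take any $r>\mathrm{cost}_0(N)$ and choose $t$ with $t\mathbb E_tN\le r$. Put $n=\lceil4r/t\rceil$ and $\theta=t/(15r)$. Then $n\theta\le1/3$ and

$$\mathbb P_t(N\le n,\ \hat\theta\ge t/2)\ge1/2.$$

On this event $\hat\theta/\theta-1\ge r$. Lemma A.2 allows us to plant the measure $\frac12(\theta/t)^k\mathbb P_t$ on $\{0,1\}^n$ at $\theta$. Therefore $\varepsilon^p\ge\frac14(15r)^{-k}r^p$, that is, $r\ge c\varepsilon^{-p/(k-p)}$. □

## 4. The relative mean square error

### 4.1. The upper bound

Under 4-wise independence, algorithm (1.3) keeps its leading constant.

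**Theorem 4.1.** *For every input in $\mathfrak I_4$ and every $r\ge16$,*

$$\mathbb E\Big(\frac{\tilde\theta_{(r)}-\theta}\theta\Big)^2\le\frac{1+Cr^{-1/10}}r.$$

**Proof.** Let $\rho=\tilde\theta_{(r)}/\theta$ and $u=r^{-2/5}$. Integration of (2.1)–(2.3) with $k=4$ gives

$$\mathbb E\big[(\rho-1)^2;\ |\rho-1|>u\big]\le C(ru)^{-2}+Cr^{-2}\ln r\le Cr^{-6/5}.$$

If $|\rho-1|\le u$, then $N_r$ belongs to the window $\{n:|n\theta-r|\le2ur\}$. Let $n_0$ be the first index in this window, and let $D$ be the maximum of $|\Delta_n-\Delta_{n_0}|$ over the window. Since $r\le S_{N_r}<r+1$, we have on this event

$$|\rho-1|=\rho\,\frac{|r-\theta N_r|}r\le\frac{1+u}r\big(|\Delta_{n_0}|+D+1\big).$$

Here $\|\Delta_{n_0}\|_2\le\sqrt r$. Apply (A.4) to the samples following $n_0$, with $\lambda\le4r^{3/5}$ and $J=\lceil r^{1/5}\rceil$. This gives

$$\|D\|_2\le\lambda/J+1+\sqrt{J\lambda}\le Cr^{2/5},$$

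and the result follows. □

For $k=3$ we change the stopping rule in three ways. We stop only on a geometric grid, only at balanced indices, and at a random level. Fix $0<\eta\le1/4$ and take $\gamma$ from (2.7). Let $\mathcal G=\{\lceil(1+\eta)^i\rceil:i\ge0\}$, and let the seed $R$ be uniform on $[\eta r,(2+\eta)r]$. Define

$$N^*=\min\{n\in\mathcal G:\ S_n\ge R\text{ and }n\text{ is }\gamma\text{-balanced}\},\qquad\theta^*=\bar X_{N^*}. \tag{4.1}$$

**Theorem 4.2.** *Let $r\ge C$. For every input in $\mathfrak I_3$ we have $N^*<\infty$ a.s. and*

$$\mathbb E\Big(\frac{\theta^*-\theta}\theta\Big)^2\le\frac{(1-\eta)^{-2}+2\eta}{(1-2\eta)^4}\cdot\frac{\ln r}{8r}+\frac Cr.$$

*For every input in $\mathfrak I_4$ we have $\theta\,\mathbb EN^*\le(1+\eta)^3r+C$.*

**Proof.** We begin with the cost. If $\max_{j\le n}|\Delta_j|\le\gamma n\theta/3$, then $n$ is $\gamma$-balanced and $S_n\ge n\theta/(1+\eta)$. By (A.4) with $J=\lceil9/\gamma\rceil$ and by (A.1), this condition fails with probability at most $C(n\theta)^{-m}$ on $\mathfrak I_k$. For every $y\ge1$ there is $n\in\mathcal G$ with $y\le n\theta\le(1+\eta)y+1$. Hence

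$$\mathbb P\big(\theta N^*>(1+\eta)y+1\,\big|\,R\big)\le Cy^{-m}\qquad\text{for }y\ge(1+\eta)R. \tag{4.2}$$

This proves that $N^*$ is finite. For $m=2$, integration gives the bound on the cost, because $\mathbb ER=(1+\eta)r$.

We split the relative mean square error into three parts. The event $\theta N^*>\gamma r$ contributes at most

$$\sum_{n\in\mathcal G,\ n\theta>\gamma r}\frac{\operatorname{Var}\bar X_n}{\theta^2}\le\sum_{n\in\mathcal G,\ n\theta>\gamma r}\frac1{n\theta}\le\frac Cr.$$

Outside this event $\theta^*\ge\eta r/N^*\ge\theta$, so the squared relative error is at most $(\theta^*/\theta)^2$.

If $S_n\ge\eta r\ge4$, then $S_n^2\le8(S_n-2)^3/(\eta r)$. By (A.3), the event $\theta N^*\le1$ therefore contributes at most

$$\sum_{n\in\mathcal G,\ n\theta\le1}\frac{8n\theta}{\eta r}\le\frac Cr.$$

In the remaining case $N^*$ belongs to the set $\mathcal A$ of Theorem 2.2. Fix the input, so that only $R$ is random. If $S_{N^*}>r/\eta$, then $(\theta^*)^2\le\eta W/r$. Otherwise $N^*\le\nu$, where $\nu$ is the largest $n\in\mathcal A$ with $S_n\le r/\eta$. The index $\nu$ does not depend on $R$. Since it is balanced,

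$$S_{N^*}\le N^*\bar X_\nu+\gamma r/\eta\le N^*\bar X_\nu+\eta S_{N^*},$$

so $\theta^*\le\bar X_\nu/(1-\eta)$. Moreover, this case requires $R\le S_\nu$, which has probability at most $S_\nu/(2r)$. Altogether,

$$\mathbb E\big[(\theta^*)^2;\ N^*\in\mathcal A\ \big|\ X_1,X_2,\dots\big]\le\frac{\eta W}r+\frac W{2r(1-\eta)^2}.$$

Theorem 2.2 completes the proof. □

### 4.2. The lower bound

**Theorem 4.3.** *For every $0<\kappa<1/4$ there is $\varepsilon_0>0$ with the following property. If $\varepsilon<\varepsilon_0$, then every $(\varepsilon,L^2)$-approximation on $\mathfrak I_3$ satisfies*

$$\mathrm{cost}_0(N)\ge\kappa\,\varepsilon^{-2}\ln\varepsilon^{-1}.$$

If $r=\kappa\varepsilon^{-2}\ln\varepsilon^{-1}$, then $(\ln r)/(8r)\sim\varepsilon^2/(4\kappa)$. Thus Theorem 4.2, with small $\eta$, matches this bound. In the same way, Theorem 4.1 and (2.4) match (1.2). We arrive at the main result.

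**Corollary 4.4.** *For $\varepsilon\to0$ we have $\mathrm{comp}_{2,3}(\varepsilon)\sim\frac14\varepsilon^{-2}\ln\varepsilon^{-1}$, and $\mathrm{comp}_{2,k}(\varepsilon)\sim\varepsilon^{-2}$ for every $k\ge4$.*

To prove Theorem 4.3 we plant misleading initial segments of many lengths at once. Given $\theta$ and $n_1<\dots<n_L$, let $Q_{j,t}$ be the product law on $\{0,1\}^{n_L}$ with probability of success $t$ in the first $n_j$ coordinates and $\theta$ in the others.

**Lemma 4.5.** *Let $h>0$ and $0<a<\tanh(h/4)$. There is a constant $C_1=C_1(a,h)$ with the following property. Suppose that $\theta\le1/2$, the numbers $n_j=n_1e^{h(j-1)}$, $1\le j\le L$, are integers, $\theta n_1\ge C_1L^8$, and $C_1\theta\le t_j\le1$. Then the measure*

$$\sum_{j=1}^L\frac{a(1-\theta)}{\theta n_j}\Big[Q_{j,0}+\Big(\frac\theta{t_j}\Big)^3Q_{j,t_j}\Big] \tag{4.3}$$

*can be planted in $\mathfrak I_3$ at $\theta$.*

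**Proof.** We use Lemma A.3 with the blocks $B_b=(n_{b-1},n_b]$, where $n_0=0$. As in that lemma, $\lambda_b=\theta|B_b|$ and $Z\in\mathbb R^L$ is the vector of standardized block sums. Note that $\lambda_b\ge(1-e^{-h})\theta n_1$. Put

$$M_j=\frac{t_j}\theta,\qquad v_j=\frac{\theta n_j}{1-\theta},\qquad u_j=\Big(\sqrt{|B_b|/n_j}\;\mathbb I\{b\le j\}\Big)_{b\le L}.$$

We may assume that $M_j\ge2$. The measure (4.3) is dominated by

$$\sigma_0=\sum_{j=1}^L\frac a{v_j}\big[Q_{j,0}+(M_j-1)^{-3}Q_{j,t_j}\big].$$

Under $Q_{j,M\theta}$ the vector $Z$ has mean $(M-1)\sqrt{v_j}\,u_j$. Its coordinates are independent, with second and third central moments $O(M+1)$. Hence the two parts of the $j$th summand of $\sigma_0$ give $Z$ the following moments, with an error $O(v_j^{-1/2})$ in each entry.

| Measure | Orders 0 and 1 | Order 2 | Order 3 |
|---|---|---|---|
| $av_j^{-1}Q_{j,0}$ | $0$ | $a\,u_ju_j^{\top}$ | $-a\sqrt{v_j}\,u_j^{\otimes3}$ |
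| $av_j^{-1}(M_j-1)^{-3}Q_{j,t_j}$ | $0$ | $a(M_j-1)^{-1}u_ju_j^{\top}$ | $a\sqrt{v_j}\,u_j^{\otimes3}$ |

The large third moments cancel. Up to errors $O(L(\theta n_1)^{-1/2})$, all that remains is the matrix of second moments

$$A=a\sum_{j=1}^L\frac{M_j}{M_j-1}\,u_ju_j^{\top}.$$

We now bound $A$ by a form of Hardy's inequality. The matrix $\sum_ju_ju_j^\top$ has the same operator norm as the Gram matrix $\langle u_i,u_j\rangle=e^{-h|i-j|/2}$. The row sums of the latter are at most $\coth(h/4)$. Put $\delta=(1-a\coth(h/4))/2>0$. If $C_1$ is large, then $\|A\|\le1-\delta$. So there is a centered Gaussian vector $\xi$ with covariance $I-A/(1-\delta)$.

Define a law $\Gamma$ on $\{0,1\}^{n_L}$ as follows. The number of ones in $B_b$ is the integer in $[0,|B_b|]$ nearest to $\lambda_b+\xi_b\sqrt{\lambda_b(1-\theta)}$. Given these numbers, the ones are placed uniformly at random within the blocks. Considering separately $|\xi_b|\le\sqrt{\lambda_b}$ and $|\xi_b|>\sqrt{\lambda_b}$, we see that

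$$|Z_b-\xi_b|\le(1+\xi_b^2)\lambda_b^{-1/2}.$$

Thus the moments of $Z$ under $\Gamma$, up to order 3, differ from those of $\xi$ by $O((\theta n_1)^{-1/2})$. Under $\mathbb P_\theta$ they differ by the same order from those of a standard Gaussian vector.

It follows that $\sigma=\sigma_0+(1-\delta)\Gamma$ and $(1-\delta)\mathbb P_\theta$ have the same moments up to order 3, apart from errors $O(L(\theta n_1)^{-1/2})=O(C_1^{-1/2}L^{-3})$. The measure $\sigma$ is invariant under permutations within blocks. For large $C_1$, Lemma A.3 applies. □

**Proof of Theorem 4.3.** Fix a small $\eta>0$ and a large integer $q$. Put $h=\ln(1+1/q)$ and $a=(1-\eta)\tanh(h/4)$. Below, $\varepsilon$ is small in terms of $\kappa$, $\eta$ and $q$ only. Let $r=\kappa\varepsilon^{-2}\ln\varepsilon^{-1}$ and suppose that $\mathrm{cost}_0(N)<r$.

Put $L=1+\lfloor(1-2\eta)h^{-1}\ln r\rfloor$. Let $n_1$ be a multiple of $q^L$, let $n_j=n_1e^{h(j-1)}$, and let $\theta=r^\eta/n_1$. We take $n_1$ so large that $r\theta\le\eta$ and $t\mathbb E_tN\le r$ for all $t\le r\theta$. Since $\theta n_L\le r^{1-\eta}$, we have

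$$\mathcal T:=\Big[\frac{2r}{n_L},\frac{\eta r}{n_1}\Big]\subset[r^\eta\theta,\,r\theta].$$

Also $r^\eta\ge\max(C_1L^8,1/\eta)$. So Lemma 4.5 applies to any $t_1,\dots,t_L\in\mathcal T$. Define

$$G_j=\sup_{t\in\mathcal T}\frac{\mathbb P_t\big(N\le n_j,\ \hat\theta\ge(1-\eta)t\big)}{tn_j}.$$

The event in the numerator has the same probability under $Q_{j,t}$ as under $\mathbb P_t$. On it, $\hat\theta/\theta-1\ge(1-2\eta)t/\theta$. Planting (4.3) and taking the supremum over $t_1,\dots,t_L$, we obtain

$$\varepsilon^2\ge a(1-2\eta)^3\sum_{j=1}^LG_j. \tag{4.4}$$

It remains to show that an algorithm of cost $r$ cannot make this sum small. Put $G(x)=G_j$ for $n_{j-1}<x\le n_j$, $2\le j\le L$. By Chebyshev's inequality, $\mathbb P_t(\hat\theta<(1-\eta)t)\le\varepsilon^2/\eta^2\le\eta$. Therefore

$$\mathbb P_t(N\le x)\le e^htxG(x)+\eta\qquad(t\in\mathcal T,\ n_1<x\le n_L).$$

On the other hand,

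$$\int_0^{2r/t}\mathbb P_t(N\le x)\,dx\ge\frac{2r}t-\mathbb E_tN\ge\frac rt.$$

Since $n_1\le\eta r/t$ and $2r/t\le n_L$, these two inequalities give

$$(1-3\eta)r\le e^ht^2\int_{n_1}^{2r/t}xG(x)\,dx\qquad(t\in\mathcal T).$$

Integrate over $\mathcal T$ with respect to $dt/t$ and change the order of integration:

$$(1-3\eta)\,r\ln\frac{\eta n_L}{2n_1}\le e^h\int_{n_1}^{n_L}xG(x)\,\frac{(2r/x)^2}2\,dx\le2he^hr^2\sum_{j=1}^LG_j.$$

The logarithm on the left is at least $(1-3\eta)\ln r$. Combining this with (4.4), we get

$$\varepsilon^2\ge(1-3\eta)^6\,\frac{\tanh(h/4)}{2he^h}\cdot\frac{\ln r}r\ge(1-3\eta)^6\,\frac{\tanh(h/4)}{\kappa he^h}\,\varepsilon^2.$$

As $\eta\to0$ and $q\to\infty$, the coefficient of $\varepsilon^2$ on the right tends to $1/(4\kappa)>1$. This is a contradiction. □

## 5. Complements and examples

We first justify the convention adopted in Definition 1.3.

**Proposition 5.1.** *If $\varepsilon<1$, then every $(\varepsilon,L^p)$-approximation on the class of Bernoulli schemes satisfies $\sup_{\mathfrak I_3}\theta\,\mathbb EN=\infty$.*

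**Proof.** Let $N_0$ and $\hat\theta_0$ be the stopping time and the output on the input $0,0,\dots$. For every $t$,

$$\varepsilon^p\ge\mathbb E\big[(1-t)^{N_0}|\hat\theta_0/t-1|^p;\ N_0<\infty\big].$$

Letting $t\to0$, Fatou's lemma gives $\mathbb P(N_0<\infty)\le\varepsilon^p$. Hence $Q_{j,0}(N>n_j)\ge1-\varepsilon^p$. Lemma 4.5, with $h=\ln2$, now yields an input for which $\theta\mathbb EN\ge aL(1-\varepsilon^p)/2$. Here $L$ is arbitrary. □

This effect is due to rare runs. By (2.5) and (4.2), both algorithms considered here stop within $O(r/\theta)$ steps with probability $1-O(1/r)$, even on $\mathfrak I_2$.

Next consider the standard polynomial generator. Let $V_0,\dots,V_{k-1}$ be independent and uniform on the torus $[0,1)^d$, and put

$$Y_n=V_0+nV_1+\dots+n^{k-1}V_{k-1}\pmod 1. \tag{5.1}$$

Any $k$ of these points are independent and uniform, because a nonsingular integer Vandermonde matrix preserves Haar measure. By Theorem 4.1, *four random points* suffice to integrate every measurable $f:[0,1)^d\to[0,1]$ with $\theta>0$ to relative mean square error $\varepsilon^2$. The expected number of evaluations is at most $(1+o(1))/(\theta\varepsilon^2)$, uniformly in $f$ and $d$.

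With two random points, algorithm (1.3) fails on a very simple integrand. The argument uses Farey fractions, as does the analysis of linear hash functions in [5].

**Proposition 5.2.** *In (5.1) let $k=2$ and $d=1$, and let $X_n=\mathbb I\{Y_n\le\theta\}$. For every integer $r\ge1$, the relative mean square error of $\tilde\theta_{(r)}$ tends to infinity as $\theta\to0$.*

**Proof.** For a reduced fraction $s/q\in[0,1)$ with $q\le\theta^{-1/2}$, consider the event

$$V_1\in\frac sq+\Big[0,\frac\theta{2rq}\Big],\qquad V_0\in\frac1q\mathbb Z+\Big[0,\frac\theta2\Big].$$

It has probability $\theta^2/(4r)$. These events are disjoint, because the fractions are at least $\theta$ apart. On such an event $X_n=1$ for all $n\le rq$ in one residue class modulo $q$, so $\tilde\theta_{(r)}\ge1/q$. With $\varphi$ denoting Euler's function,

$$\mathbb E\big(\tilde\theta_{(r)}/\theta\big)^2\ge\frac1{4r}\sum_{q\le\theta^{-1/2}}\frac{\varphi(q)}{q^2}\sim\frac{3\ln\theta^{-1}}{4\pi^2r}.\qquad\square$$

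Finally, algorithm (4.1) uses one auxiliary random number. If we put $R\equiv r$, then $(\theta^*)^2\le W/r$ on $\{N^*\in\mathcal A\}$, and the proof of Theorem 4.2 gives the constant $1/2$ instead of $1/4$. For algorithms without a seed, the optimal cost on $\mathfrak I_3$ is therefore between $1/4-o(1)$ and $1/2+o(1)$ times $\varepsilon^{-2}\ln\varepsilon^{-1}$. The exact constant for such algorithms is an *open problem*.

## Appendix. Auxiliary results

### A.1. Moment bounds

The following facts are standard; cf. [16].

**Lemma A.1.** *Let Assumption 1.1 hold and put $\lambda=n\theta$. Then*

$$\mathbb E\Delta_n^{2m}\le C(\lambda+1)^m, \tag{A.1}$$

$$\mathbb ES_n\Delta_n^{2m}\le C\lambda(\lambda+1)^m\qquad\text{if }k=2m+1, \tag{A.2}$$

$$\mathbb E(S_n-k+1)_+^k\le\lambda^k. \tag{A.3}$$

*Moreover, for every integer $J\ge1$,*

$$\max_{j\le n}|\Delta_j|\le\lambda/J+1+\max_{1\le i\le J}|\Delta_{\lfloor in/J\rfloor}|. \tag{A.4}$$

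**Proof.** In the expansion of $\mathbb E\Delta_n^{2m}$, a term vanishes unless each of its indices is repeated. A remaining term with $l\le m$ distinct indices has absolute value at most $\theta^l$. This proves (A.1).

For (A.2), use $X_i\Delta_n^{2m}\le4^mX_i[1+(\Delta_n-X_i+\theta)^{2m}]$. Each term in the expansion involves at most $k$ variables, so $\mathbb EX_i$ factors out. Apply (A.1) and sum over $i$.

The sum of $X_{i_1}\cdots X_{i_k}$ over ordered $k$-tuples of distinct indices is at least $(S_n-k+1)_+^k$, as one sees by summing over one index at a time. Its expectation is at most $\lambda^k$, which gives (A.3).

Inequality (A.4) follows from the monotonicity of $S_j$. □

### A.2. Planting when few successes are expected

Recall that $x_I=\prod_{i\in I}x_i$, with $x_\emptyset=1$. A nonnegative measure $\mu$ on $\{0,1\}^n$ is a $k$-wise independent law with mean $\theta$ if and only if $\int x_I\,d\mu=\theta^{|I|}$ for all $|I|\le k$.

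**Lemma A.2.** *Suppose that $n\theta\le1/3$ and $\int x_I\,d\sigma\le\theta^{|I|}/2$ for all $|I|\le k$. Then $\sigma$ can be planted in $\mathfrak I_k$ at $\theta$.*

**Proof.** For $|I|\le k$ define, by downward recursion on $|I|$,

$$w_I=\theta^{|I|}-\int x_I\,d\sigma-\sum_{J\supsetneq I,\ |J|\le k}w_J.$$

By induction $0\le w_I\le\theta^{|I|}$, because the last sum is at most $\theta^{|I|}((1+\theta)^n-1)\le\theta^{|I|}/2$. Add to $\sigma$ an atom of mass $w_I$ at the indicator vector of each $I$. The resulting measure has the required moments. □

### A.3. Planting when many successes are expected

Let $\theta\le1/2$ and divide $\{1,\dots,n\}$ into blocks $B_1,\dots,B_L$. Put

$$\lambda_b=\theta|B_b|,\qquad T_b=\sum_{i\in B_b}x_i,\qquad Z_b=\frac{T_b-\lambda_b}{\sqrt{\lambda_b(1-\theta)}}.$$

For a multi-index $\beta$ write $Z^\beta=\prod_bZ_b^{\beta_b}$. The next lemma turns approximate agreement of moments into exact agreement, in the spirit of [1].

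**Lemma A.3.** *There are absolute constants $\lambda_0,c_0>0$ with the following property. Let $\min_b\lambda_b\ge\lambda_0$ and $0<\delta<1$. Suppose that $\sigma$ is invariant under permutations within blocks, and that*

$$\Big|\int Z^\beta\,d\sigma-(1-\delta)\,\mathbb E_\theta Z^\beta\Big|\le c_0\delta L^{-3}\qquad(0\le|\beta|\le3).$$

*Then $\sigma$ can be planted in $\mathfrak I_3$ at $\theta$.*

**Proof.** By the Berry–Esseen theorem, the matrix $(\mathbb E_\theta[Z_b^{i+j};|Z_b|\le1])_{0\le i,j\le3}$ tends to its positive definite Gaussian counterpart as $\lambda_b\to\infty$, uniformly in $\theta\le1/2$. For large $\lambda_0$ its inverse is uniformly bounded. So there are uniformly bounded functions $g_{b,i}$ of $Z_b$ such that

$$\mathbb E_\theta\,g_{b,i}Z_b^j=\mathbb I\{i=j\}\qquad(1\le i\le3,\ 0\le j\le3).$$

Put $g_{b,0}=\psi_{b,0}=1$ and $\psi_{b,j}=Z_b^j-\mathbb E_\theta Z_b^j$ for $j\ge1$. The products $g_\beta=\prod_bg_{b,\beta_b}$ and $\psi_\beta=\prod_b\psi_{b,\beta_b}$, $|\beta|\le3$, are biorthogonal under $\mathbb P_\theta$. The $\psi_\beta$ span the polynomials in $Z$ of degree at most 3. Each of them is a combination of at most eight monomials with bounded coefficients.

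Let $\tau=(1-\delta)\mathbb P_\theta-\sigma$ and

$$g=\sum_{|\beta|\le3}g_\beta\int\psi_\beta\,d\tau.$$

The sum has $O(L^3)$ terms, so $|g|\le\delta$ if $c_0$ is small. Therefore $\mu=\sigma+(\delta+g)\mathbb P_\theta$ dominates $\sigma$. By biorthogonality, $\mu$ and $\mathbb P_\theta$ agree on all polynomials in $Z$ of degree at most 3.

Both measures are invariant under permutations within blocks. Averaging $x_I$ over these permutations gives

$$\prod_b\binom{T_b}{|I\cap B_b|}\Big/\binom{|B_b|}{|I\cap B_b|},$$

which is a polynomial in $Z$ of degree $|I|$. Hence $\int x_I\,d\mu=\theta^{|I|}$ for $|I|\le3$. □
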